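# HALF THE GATE RANK: WORST-CASE COST OF A REALIZED RESIDUAL IN ONE SELECTIVE RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pricing rounding residuals along their realized direction has been reported to help Mamba more than a Transformer. We ask how far selection can raise that price. We study a residual in the input projection of one unit-gain, zero-order-hold recurrence read at the scored token, in the worst case over bounded inputs and gate weights. Suppose the step-size logits depend on $r$ features and stay within $B\ge r$ of their biases, and let $L=\log T$ for context length $T$. With decay rates at least one, the squared spectral norm of the residual is amplified by at most $(CB/r)^{r/2}\sqrt{L(B+L)}$. One fixed layer attains this factor, with another absolute constant, on typical dithered residuals of a square or wide projection, until the factor reaches the channel count or $\sqrt T$. At fixed rank and $B=L$, the factor has order $(\log T)^{1+r/2}$. It is at most $1+\log T$ for time-invariant decays and at most the head count for attention, while the diagonal score has the same ceiling in every case. The proof bounds the total online sensitivity of softmax through the reverse Santaló inequality.

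## 1 INTRODUCTION

One input vector cannot align with every row of a noise-like rounding residual. For this reason the worst error of a token-wise layer is governed by the residual's spectral norm, which is far below its Frobenius norm. A selective recurrence weakens this protection. Each channel can retain a different token, and each retained token can align with a different row.

BlockFAMQ compares a block score, which squares the gradient–residual product, with a diagonal score, which squares each coordinate's contribution separately (Anonymous, 2026). At 3.5 bits, block allocation gains 0.133 nats on Mamba-1 1.4B and 0.028 nats on Pythia-1.4B. The Mamba gain also grows with context length. Its authors note that these experiments cannot isolate the recurrence. We isolate it by freezing the residual and varying only the sequence mixer: *how large can the block cost become, and which feature of the mixer decides this?*

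The central result is a law in the rank of the step-size projection. Consider one sufficiently wide zero-order-hold recurrence with bounded inputs, decay rates at least one, fixed rank $r$, and logit radius $B\le\log T$. Each unit of rank then multiplies the worst-case cost of a dithered residual by order $\sqrt B$. Comparing the largest gate with the smallest would give a factor $e^{2B}$, and placing the gate vectors on a grid would give $B^r$. The correct order is $B^{r/2}$.

The paper makes three contributions. We prove upper and lower bounds, explicit in the rank, that match up to a factor $C^r$ below saturation (Theorem 1). We show that arbitrarily slow decay rates raise the long-context exponent to $(r+1)/2$, up to logarithms in $B$ (Theorem 5). We also bound the absolute state error when injections, gates, and rates are quantized together (Proposition 7).

## 2 Related Work

Mamba computes channel-specific step sizes through a low-rank projection, whereas Mamba-2 shares one step size within each head (Gu & Dao, 2024; Dao & Gu, 2024). Halloran et al. (2025) show that perturbations of these recurrences do not grow exponentially. Humphries & Midgley (2026) bound log-timescale perturbations at every sequence length, using the convex-combination form of the zero-order hold. The scalar step in our Proposition 7 uses the same structure. Pethick (2026) obtains length-independent Lipschitz bounds under a cap on the forget gate, and BlockFAMQ's Theorem 9 controls one state coordinate through a relative kernel envelope. Adding coordinate-wise bounds over channels yields the Frobenius norm. We determine how many channels can reach their bounds on the same context. To our knowledge, the dependence on gate rank is new. The time-invariant factor $\log T$ is elementary and serves only as a comparator.

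Online leverage scores are summed with a log-determinant potential (Cohen et al., 2016). Kannan et al. (2024) apply sensitivity sums to attention with polynomial and related kernels. We need an online bound for the exponential kernel. The idea of pairing a primal volume with a polar volume comes from polytope approximation (Arya et al., 2012; Arya & Mount, 2023), and our lower bound adapts the standard spherical packing from that subject (Dudley, 1974). The subsampling steps follow Clarkson & Shor (1989). Bounding sensitivities by the length of a sequence in which each element dominates its predecessors parallels eluder-dimension arguments (Russo & Van Roy, 2013).

## 3 Selective kernels and realized residuals

**A recurrence with rank-$r$ gates** Index tokens by lag $s=1,\dots,T$, with $s=1$ the most recent. Throughout, $T\ge3$, $L=\log T$, and vector norms are Euclidean. A *context* consists of inputs $x_s\in\mathbb R^n$ and gate features $u_s\in\mathbb R^r$ with $\|x_s\|\le1$ and $\|u_s\|\le B$. A *layer* has $m$ channels. Channel $i$ has a gate vector $w_i\in\mathbb R^r$ with $\|w_i\|\le1$, a bias $\beta_i\in\mathbb R$, and a decay rate $\lambda_i>0$. Define

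$$z_{is}=\langle w_i,u_s\rangle+\beta_i,\qquad \Delta_{is}=\log(1+e^{z_{is}}),\qquad a_{is}=e^{-\lambda_i\Delta_{is}}.$$

In Mamba, the $w_i$ are the rows of `dt_proj` and $\log\lambda_i$ is an entry of $A_{\log}$.

Starting from zero, the layer applies the unit-gain zero-order hold $h\leftarrow a_s\circ h+(1-a_s)\circ Wx_s$ from the oldest token to the newest. Here $\circ$ is the entrywise product. The final state is

$$h=\sum_{s}K_s\circ Wx_s,\qquad K_{is}=(1-a_{is})\prod_{j<s}a_{ij}. \tag{1}$$

The kernel $K$ is nonnegative and its rows sum to at most one.

**Two prices for the same residual** Let $E\in\mathbb R^{m\times n}$ be the rounding residual of $W$. Suppose the scored log-likelihood depends on $W$ only through $h$, with state gradient $\delta$ satisfying $\|\delta\|\le1$. The weight gradient is $G=\sum_s(\delta\circ K_s)x_s^\top$. The block score averages $\frac12\langle G,E\rangle^2$ over scored tokens, and the diagonal score averages $\frac12\sum_{ij}G_{ij}^2E_{ij}^2$.

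Row $i$ of $G$ has norm at most $|\delta_i|$. The diagonal score is therefore at most $\frac12\max_{ij}E_{ij}^2$, whatever the kernel. The largest possible block score is half of

$$\mathcal A(E)=\sup_{x,u,\delta}\langle G,E\rangle^2=\sup_{x,u}\Big\|\sum_sK_s\circ Ex_s\Big\|^2. \tag{2}$$

For the readout $y\sim\mathcal N(\langle\delta,h\rangle,1)$, the quantity $\frac12\langle G,E\rangle^2$ is exactly the predictive KL.

## 4 The gate-rank law

### 4.1 Upper and lower bounds

Write $\Lambda_\gamma=(\gamma B/r)^{r/2}\sqrt{L(B+L)}$.

**Theorem 1** (Worst-case block cost)**.** *There are absolute constants $c,C>0$ such that the following hold whenever $1\le r\le B$.*

*(a) Let $\lambda_0\in(0,1]$. For every layer with all $\lambda_i\ge\lambda_0$ and every $E$,*

$$\mathcal A(E)\le\min\big\{\|E\|_F^2,\ \lambda_0^{-1}\Lambda_C\,\|E\|_{\rm op}^2\big\}.$$

*(b) For every $m$ there is a layer with all $\lambda_i=1$ such that, for every $E$,*

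$$\mathcal A(E)\ge c\,\min\{m,\sqrt T,\Lambda_c\}\,\frac{\|E\|_F^2}{m}.$$

The layer in (b) is fixed before the residual, so the lower bound applies to every rounding rule. The two matrix norms in the theorem are comparable for the residual of a non-saturating, subtractively dithered quantizer.

**Corollary 2** (Dithered residuals)**.** *Let $m\le2n$ and let $E$ have independent entries uniform on $[-\alpha,\alpha]$. Fix $r\ge1$, and suppose $B\ge r$ and $\Lambda_1\le\min\{m,\sqrt T\}$. With probability at least $1-3e^{-n/72}$, the supremum of $\mathcal A(E)$ over layers with rates at least one is*

$$\Theta_r\Big(\alpha^2n\,B^{r/2}\sqrt{L(B+L)}\Big).$$

*Proof.* Theorem 4.4.5 of Vershynin (2018) gives $\|E\|_{\rm op}\le C\alpha(\sqrt m+\sqrt n+t)$ except with probability $2e^{-t^2}$. Take $t=\sqrt n$. Hoeffding's inequality gives $\|E\|_F^2\ge\alpha^2mn/4$ except with probability $e^{-mn/72}$. Now apply Theorem 1. □

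A token-wise layer has $\mathcal A(E)=\|E\|_{\rm op}^2=\Theta(\alpha^2n)$. Suppose $B=L$ and each extra bit halves $\alpha$. In the regime of the corollary, the worst selective layer needs $\frac{r+2}{4}\log_2L+O_r(1)$ extra bits per weight to match the token-wise ceiling.

### 4.2 Count the tokens that channels retain separately

Let $S(K)=\sum_s\max_iK_{is}$, known in universal coding as the Shtarkov sum.

**Lemma 3** (Retained tokens)**.** *Let $K$ be nonnegative with row sums at most one.*

*(i) For all $y_1,\dots,y_T\in\mathbb R^m$, we have $\|\sum_sK_s\circ y_s\|^2\le S(K)\max_s\|y_s\|^2$.*

*(ii) Suppose the channels split into $N$ nonempty classes of size at most $\lceil m/N\rceil$. Suppose also that there are disjoint lag sets $J_1,\dots,J_N$ with $\sum_{s\in J_j}K_{is}\ge\kappa$ for every channel $i$ in class $j$. Then every $E$ admits inputs with $\|x_s\|\le1$ and*

$$\Big\|\sum_sK_s\circ Ex_s\Big\|^2\ge\frac{\kappa^2\|E\|_F^2}{\lceil m/N\rceil}.$$

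*Proof.* Cauchy–Schwarz gives $(\sum_sK_{is}y_{is})^2\le\sum_sK_{is}y_{is}^2$. Summing over $i$ proves (i).

For (ii), choose in each class $j$ a row $E_{i_j}$ of largest norm. On $J_j$, let $x_s$ be a unit vector along that row, multiplied by a random sign $\varepsilon_j$. Set all other inputs to zero. With independent signs, coordinate $i_j$ of the sum has second moment at least $\kappa^2\|E_{i_j}\|^2$. Sum over $j$ and fix signs that attain at least the mean. □

Part (i) gives the first three rows of Table 1. A kernel with at most $H$ distinct rows has $S(K)\le H$. A time-invariant row is nonincreasing in $s$, so $K_{is}\le1/s$.

Table 1: Ceilings on $\mathcal A(E)/\|E\|_{\rm op}^2$. The last row assumes rates at least one and is attained under the conditions of Corollary 2.

| Mixer following the projection | Ceiling |
|---|---|
| Token-wise | $1$ |
| $H$ attention heads or $H$ shared gates | $H$ |
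| Time-invariant decays in $(0,1)$ | $1+\log T$ |
| Rank-$r$ selective gates, $B=\log T\ge r$ | $O_r\big((\log T)^{1+r/2}\big)$ |

### 4.3 Charge each token to two volumes

The *online sensitivity* of token $s$ is its largest possible softmax weight among the first $s$ tokens:

$$\sigma_s=\max_{\|w\|\le1}\frac{e^{\langle w,u_s\rangle}}{\sum_{j\le s}e^{\langle w,u_j\rangle}}.$$

**Theorem 4** (Total online sensitivity of softmax)**.** *There is an absolute constant $C$ such that, for $1\le r\le B$, every sequence $u_1,\dots,u_T$ in the radius-$B$ ball of $\mathbb R^r$ satisfies $\sum_s\sigma_s\le\Lambda_C$.*

Adding a token raises the log-partition function on a convex set of gate vectors. That set can be very small, but the token also moves the Legendre transform on a polar set, and the two sets cannot both be small. Each function has a bounded total change, which limits the sum. Appendix A.1 gives the proof. Appendices A.2 and A.3 then prove the two parts of Theorem 1.

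## 5 What the law captures

Some dependence on the rate floor in Theorem 1 is necessary. Very slow channels can pass over an entire stretch of context and reuse the same gate features on a longer timescale.

**Theorem 5** (Arbitrary decay rates)**.** *Fix $r\ge1$ and let $B\ge\max\{r,3\}$. There are $c_r,C_r>0$ depending only on $r$ such that every layer satisfies*

$$\mathcal A(E)\le C_r\,B^{(r+1)/2}L\sqrt{\log B}\;\|E\|_{\rm op}^2.$$

*If $T\ge B^{r+6}$, then for every $m$ some layer satisfies, for every $E$,*

$$\mathcal A(E)\ge c_r\min\Big\{m,\ \frac{B^{(r+1)/2}L}{\sqrt{\log B}}\Big\}\frac{\|E\|_F^2}{m}.$$

Rank and logit radius logarithmic in the width already suffice to reach the Frobenius ceiling.

**Proposition 6** (Saturation)**.** *If $m\ge2$, $r\ge16\log m$, $B\ge2\log(64m)$, and $T\ge m$, then some layer with unit rates has $\mathcal A(E)\ge\frac12\|E\|_F^2$ for every $E$.*

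BlockFAMQ's 1.4B setting has $r=128$, tiles of $m=1{,}024$ rows, and $T=2{,}048$. These shapes meet the hypotheses at $B=23$, although the trained gate weights need not be extremal.

The same kernel bound also controls joint quantization. BlockFAMQ observes that its relative trajectory guard can reject small absolute errors. For a fixed nonzero error in $A_{\log}$ and unchanged steps, that guard's envelope grows in proportion to $\sum_s\Delta_{is}$. The next bound has no such term. Let $P$ have rows $w_i$, let $q_i=\log\lambda_i$, and replace $Wx_s$ in Equation (1) by an arbitrary injection $v_s$.

**Proposition 7** (Absolute state guard)**.** *Let $1\le r\le B$ and $\lambda_0\in(0,1]$. Consider $(P,q,u,v)$ and $(\widehat P,\widehat q,\widehat u,\widehat v)$ with common biases. Suppose both obey the gate bounds of Section 3, have rates at least $\lambda_0$, and have injection entries in $[-V,V]$. Put*

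$$\varepsilon_v=\max_s\|\widehat v_s-v_s\|,\qquad \varepsilon_z=\max_s\|P(\widehat u_s-u_s)\|+\max_s\|(\widehat P-P)\widehat u_s\|.$$

*Then*

$$\|\widehat h-h\|\le\sqrt{\Lambda_C/\lambda_0}\,(\varepsilon_v+2V\varepsilon_z)+2V\|\widehat q-q\|.$$

Appendices A.4–A.6 prove these three statements.

**Gates computed from the input** The lower bounds persist when $u_s$ is a fixed linear function of $x_s$. Take $x_s=(x_s',u_s/B)/\sqrt2$ and choose the better of the sequences $x'$ and $-x'$. This loses a factor of two and restricts $\|E\|_F$ to the first $n-r$ columns.

**Euler writes** Released Mamba implementations use an Euler write, which in our normalization replaces the leading factor $1-a_{is}$ in Equation (1) by $\lambda_i\Delta_{is}$. This enlarges $K$ entrywise. The proof of Lemma 3(ii) does not use the row sums, so the lower bounds remain valid. If $\lambda_i\Delta_{is}\le H_0$, entries grow by a factor of at most $1+H_0$. The upper bounds on $\mathcal A$ then hold with an extra factor $(1+H_0)^2$.

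## 6 Limitations and Conclusion

The results concern one recurrence and worst-case contexts. They do not show that trained checkpoints approach these ceilings on natural text, or that this mechanism causes the measured NLL gaps. The upper bounds control the block cost itself. They do not control its ratio to the diagonal cost on a context where the latter is tiny. Theorem 1 leaves a factor $C^r$, the exact dependence on $\lambda_0$, and the range $\Lambda_1>\sqrt T$ undetermined. Theorem 5 leaves a factor $\log B$.

Within this scope, selection is provably separated from time-invariant decay and from attention with a fixed number of heads. At fixed rank, rates at least one, and $B=\log T$, a wide selective layer can raise the worst block cost of a dithered residual by order $(\log T)^{1+r/2}$ and no more. The diagonal ceiling does not change.

## Reproducibility Statement

Section 3 fixes the model, and Section 4 and Appendix A contain the proofs. No experiments were run. The empirical figures are quoted from Anonymous (2026).

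## AI Use Statement

A generative AI system produced this paper, including its proofs. They have not been checked by a proof assistant or an independent reader.

# A Proofs

## A.1 Primal and dual potentials

Write $|D|$ for volume, $\omega_r$ for the volume of the unit ball, and $D^\circ=\{y:\langle y,w\rangle\le1\text{ for all }w\in D\}$. We use two classical results.

- There is an absolute $c_0>0$ such that $|D||D^\circ|\ge c_0^r\omega_r^2$ for every origin-symmetric convex body $D\subset\mathbb R^r$ (Bourgain & Milman, 1987).
- Every convex body $D\subset\mathbb R^r$ satisfies $|D-D|\le4^r|D|$ (Rogers & Shephard, 1957).

Together they give, for every convex body $D$,

$$|D|\,|(D-D)^\circ|\ge(c_0/4)^r\omega_r^2. \tag{3}$$

*Proof of Theorem 4.* We replace the constraint $\|w\|\le1$ by a barrier. On all of $\mathbb R^r$, define

$$\phi(w)=e^{2B\|w\|-3B},\quad Z_s(w)=\sum_{j\le s}\big(e^{\langle w,u_j\rangle}+\phi(w)\big),\quad f_s=\log Z_s,\quad \pi_s(w)=\frac{e^{\langle w,u_s\rangle}}{Z_s(w)}.$$

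Each $f_s$ is a log-sum-exp of convex $2B$-Lipschitz functions, so it is convex and $2B$-Lipschitz. We have $\pi_s\le1$ and

$$\pi_s(w)\le\frac{e^{B(3-\|w\|)}}{s},\qquad f_s-f_{s-1}\ge1-\frac{Z_{s-1}}{Z_s}\ge\pi_s, \tag{4}$$

where the second statement is for $s\ge2$. By the first, $\pi_s$ attains its maximum $\tau_s$ at some point $\bar w_s$. On the unit ball, $\phi\le e^{-B}\le e^{\langle w,u_j\rangle}$, and hence $\sigma_s\le2\tau_s$.

Call $s$ *heavy* if $s\ge2$ and $\tau_s\ge1/s$. The other indices contribute at most $1+L$ to $\sum_s\tau_s$. For heavy $s$, set

$$g_s=\log(\tau_s/\pi_s),\qquad D_s=\{w:g_s(w)\le r\}.$$

The function $g_s$ is convex, vanishes at $\bar w_s$, and tends to infinity. Thus $D_s$ is a convex body with $\bar w_s$ in its interior, and $g_s=r$ on its boundary. On $D_s$ we have $\pi_s\ge e^{-r}\tau_s\ge e^{-r}/s$. Equation (4) then gives $\|w\|\le3+r/B\le4$ on $D_s$.

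**The primal charge** Everywhere, $Z_T\le2Te^{3B}\phi\le2Te^{3B}Z_1$. Integrate the increments in Equation (4) over the ball of radius four and telescope:

$$\sum_{s\text{ heavy}}\tau_s|D_s|\le e^r4^r\omega_r\,(3B+\log2T). \tag{5}$$

**The dual charge** Define the truncated transform

$$\psi_s(v)=\max\Big\{-r-1,\ \inf_w\big(f_s(w)-\langle v,w\rangle\big)\Big\}.$$

It is nondecreasing in $s$ and is at most $f_s(0)\le\log2T$. Since $f_s$ is $2B$-Lipschitz, $\psi_s(v)=-r-1$ whenever $\|v\|>2B$. For heavy $s$, let

$$Y_s=\{y\in r(D_s-D_s)^\circ:\langle y,\bar w_s\rangle\le0\}.$$

By symmetry, $|Y_s|\ge\frac12r^r|(D_s-D_s)^\circ|$.

Fix $y\in Y_s$ and put $v=u_s+y$. On $D_s$ we have $\langle y,w-\bar w_s\rangle\le r$. The convex function $g_s(w)-\langle y,w-\bar w_s\rangle$ is therefore nonnegative on the boundary of $D_s$. It vanishes at $\bar w_s$, so by convexity it is also nonnegative outside $D_s$. Consequently it has a global minimizer $w^*\in D_s$.

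This function differs from $f_s(w)-\langle v,w\rangle$ by a constant. Moreover,

$$f_s(w^*)-\langle v,w^*\rangle=-\log\pi_s(w^*)-\langle y,w^*-\bar w_s\rangle-\langle y,\bar w_s\rangle\ge-r.$$

Hence the left side equals $\psi_s(v)$. Evaluating $f_{s-1}$ at $w^*$ and using Equation (4) gives

$$\psi_{s-1}(v)\le\max\{-r-1,\ \psi_s(v)-\pi_s(w^*)\}=\psi_s(v)-\pi_s(w^*)\le\psi_s(v)-e^{-r}\tau_s.$$

Integrate over $v$ and telescope:

$$\sum_{s\text{ heavy}}\tau_s|Y_s|\le e^r(2B)^r\omega_r\,(r+1+\log2T). \tag{6}$$

**Combining the charges** Equation (3) gives $|D_s||Y_s|\ge\frac12(c_0r/4)^r\omega_r^2$. Cauchy–Schwarz applied to Equations (5) and (6) yields

$$\Big(\sum_{s\text{ heavy}}\tau_s\Big)^2\le2\Big(\frac{32e^2B}{c_0r}\Big)^r(3B+\log2T)(r+1+\log2T).$$

The last two factors are at most $3(B+L)$ and $4^rL$. The remaining indices contribute at most $1+L\le2\Lambda_1$. Since $r\ge1$, all numerical factors can be absorbed into $C^{r/2}$. □

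## A.2 From softmax to the recurrence

We use the elementary inequality

$$\frac{\min\{1,p\}}{1+X}\le\frac{p}{p+X}\qquad(p>0,\ X\ge0). \tag{7}$$

*Proof of Theorem 1(a).* Coordinate $i$ of the sum in Equation (2) has magnitude at most $\|E_i\|$, which gives the Frobenius bound. By Lemma 3(i), it remains to show that

$$S(K)\le\Lambda_C/\lambda_0. \tag{8}$$

Fix a channel, drop its index, and put $p_s=\max\{1,\lambda\}e^{z_s}$. Since $a_s=(1+e^{z_s})^{-\lambda}$,

$$1-a_s\le\min\{1,p_s\},\qquad a_s\le(1+p_s)^{-\lambda_0}\le1-\lambda_0+\frac{\lambda_0}{1+p_s}.$$

The middle inequality follows from Bernoulli's inequality when $\lambda\ge1$, and from $\lambda\ge\lambda_0$ otherwise. The last follows from concavity of $t\mapsto t^{\lambda_0}$.

Let $\mathcal R$ contain each lag independently with probability $\lambda_0$, and put $X_s=\sum_{j\in\mathcal R,\,j<s}p_j$. Then

$$\prod_{j<s}a_j\le\mathbb E\prod_{j\in\mathcal R,\,j<s}\frac1{1+p_j}\le\mathbb E\frac1{1+X_s}.$$

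The variable $X_s$ is independent of the event $s\in\mathcal R$. Equation (7) therefore gives

$$K_{is}\le\mathbb E\frac{p_s}{p_s+X_s}=\frac1{\lambda_0}\mathbb E\Big[\mathbf 1_{s\in\mathcal R}\frac{p_s}{p_s+X_s}\Big].$$

The bias and the rate cancel in the last ratio. It is thus at most the online sensitivity of $s$ within the subsequence $\mathcal R$, a bound that does not depend on the channel. Maximize over $i$, sum over $s$, and apply Theorem 4 to that subsequence, padded to length $T$. This proves Equation (8). □

## A.3 A layer that attains the law

*Proof of Theorem 1(b).* Put $\ell=\frac12\min\{B,L\}$ and $\eta=\sqrt{48r/B}$. A *cell* is a triple $\xi=(k,\rho,\theta)$ in which

- $k$ is an integer in $[0,(B+L)/8]$;
- $\rho\in[\frac12,1]$ lies on the grid $\frac12+\ell^{-1/2}\mathbb Z$;
- $\theta$ lies in a fixed maximal $\eta$-separated subset $\Theta$ of the unit sphere.

**Counting cells** We claim that $\Theta$ has at least $\eta(2\eta)^{-r}$ points. This is trivial for $\eta>1$. For $\eta\le1$, the balls of radius $2\eta$ around $\Theta$ cover the shell $1-\eta\le\|w\|\le1$, whose volume is at least $\eta\omega_r$. Since $(B+L)\min\{B,L\}\ge BL$, the number of cells satisfies

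$$N_0\ge\frac{B+L}{8}\cdot\frac{\sqrt\ell}{2}\cdot\eta(2\eta)^{-r}\ge\tfrac14\Lambda_{1/192}. \tag{9}$$

**Gates and tokens** Define

$$R_k=\frac B4+\frac{2kB}{B+L},\qquad t_k=\frac{kL}{B+L},$$

$$w_\xi=\rho\theta,\qquad u_\xi=(R_k+\ell\rho)\theta,\qquad \nu_\xi=e^{t_k+\ell(1-\rho^2)/2},\qquad n_\xi=\lfloor\nu_\xi\rfloor.$$

Then $\|u_\xi\|\le B$, $1\le\nu_\xi\le T^{3/8}$, and $n_\xi\ge\nu_\xi/2$.

Keep any $N=\min\{m,\lfloor\sqrt T\rfloor,N_0\}$ cells and order them by nondecreasing $k$. Starting at lag one, give each cell $n_\xi$ consecutive lags with feature $u_\xi$. This uses at most $T$ lags, and the unused lags receive feature zero. Distribute the channels evenly among the kept cells. A channel of cell $\xi$ has gate vector $w_\xi$, rate one, and bias $-\langle w_\xi,u_\xi\rangle-\log(24n_\xi)$.

**Interference** Let $\xi'=(k',\rho',\theta')$ have $k'\le k$. Expanding $\langle\theta,\theta'\rangle=1-\frac12\|\theta-\theta'\|^2$ gives

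$$\begin{aligned}\log\frac{\nu_{\xi'}e^{\langle w_\xi,u_{\xi'}\rangle}}{\nu_\xi e^{\langle w_\xi,u_\xi\rangle}}&=-(t_k-t_{k'})-\rho(R_k-R_{k'})-\frac\ell2(\rho-\rho')^2-\frac{\rho(R_{k'}+\ell\rho')}{2}\|\theta-\theta'\|^2\\&\le-(k-k')-\frac\ell2(\rho-\rho')^2-\frac B{16}\|\theta-\theta'\|^2.\end{aligned}$$

By a volume comparison, at most $(2j+3)^r$ points of $\Theta$ lie within $(j+1)\eta$ of $\theta$. Also $B\eta^2/16=3r$. The ratios inside the logarithm, summed over all such $\xi'$, are therefore at most

$$\Big(\sum_{j\ge0}e^{-j}\Big)\Big(\sum_{j\in\mathbb Z}e^{-j^2/2}\Big)\Big(1+\sum_{j\ge1}\big((2j+3)e^{-3j^2}\big)^r\Big)\le2\cdot3\cdot2=12.$$

**Retained mass** For a channel of cell $\xi$, the lags preceding its own run satisfy $\sum e^{z}\le12\nu_\xi/(24n_\xi)\le1$. Their transitions $1/(1+e^z)$ thus have product at least $1/e$. On its own run, $e^z=1/(24n_\xi)$. The kernel mass of that run is at least

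$$\frac1e\Big(1-\big(1+\tfrac1{24n_\xi}\big)^{-n_\xi}\Big)\ge\frac1{25e}.$$

Lemma 3(ii), Equation (9), and $\lceil m/N\rceil\le2m/N$ complete the proof. □

## A.4 Arbitrarily slow channels

In this section, $c_r$ and $C_r$ may change from line to line. We use that $z\mapsto\log\log(1+e^z)$ is increasing and 1-Lipschitz.

*Proof of Theorem 5, upper bound.* Combining $e^{-X}\le1/(1+X)$ with Equation (7) gives

$$K_{is}\le\frac{\Delta_{is}}{\sum_{j\le s}\Delta_{ij}}.$$

Fix $\varepsilon\in(0,1]$ and let $I=\{s:\max_iK_{is}\ge\varepsilon\}$. Each $s\in I$ has a witness channel $i$ with $\sum_{j<s}\Delta_{ij}\le\Delta_{is}/\varepsilon$.

Keep each member of $I$ independently with probability $\varepsilon/2$. Call $s$ *successful* if it is kept and, for its witness, the kept lags $j<s$ satisfy $\sum_j\Delta_{ij}\le\Delta_{is}$. By Markov's inequality, this has probability at least $\varepsilon/4$. Some outcome therefore has $T'\ge\varepsilon|I|/4$ successful lags.

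For successful $s$ and kept $j<s$, we have $z_{ij}\le z_{is}$. The Lipschitz property then gives $e^{z_{ij}-z_{is}}\le\Delta_{ij}/\Delta_{is}$. Every member of the successful subsequence thus has online sensitivity at least $1/2$ within it. If $T'\ge3$, Theorem 4 yields

$$T'\le C_rB^{r/2}\sqrt{\log T'\,(B+\log T')}.$$

The square root is at most $\sqrt{2B}\log T'\le2\sqrt{2BT'}$, so $T'\le C_rB^{r+1}$. Substituting this back gives

$$T'\le T_*:=C_rB^{(r+1)/2}\sqrt{\log B},$$

which also covers $T'\le2$. Hence $|I|\le4T_*/\varepsilon$ for every $\varepsilon$. The $j$-th largest value of $\max_iK_{is}$ is then at most $4T_*/j$, and so $S(K)\le4T_*(1+L)$. Apply Lemma 3(i). □

*Proof of Theorem 5, lower bound.* Run the construction of Appendix A.3 at length $T_0=\lceil B^{r+2}\rceil$, without the restriction $N\le m$. It gives $N\ge c_rB^{(r+1)/2}\sqrt{\log B}$ cells. All its logits are at most $2B$, so all its steps are at most $3B$.

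Put $M=\lceil6BT_0\rceil\le B^{r+6}$ and $J=\lfloor L/\log M\rfloor\ge c_rL/\log B$. Concatenate copies $j=0,\dots,J-1$ of the feature sequence, repeating each token $M^j$ times in copy $j$. The total length is at most $2T_0M^{J-1}\le M^J\le T$. The cells of copy $j$ keep their gate vectors and biases and receive rate $M^{-j}$.

The kernel mass of a run depends only on the sums of $\lambda\Delta$ before it and within it. For a channel of copy $j$, the contributions from that copy equal those in the original construction. All preceding copies add at most $3BT_0/(M-1)\le1$. Each of the $NJ$ cells therefore retains mass at least $1/(25e^2)$ on its own run. Keep $\min\{m,NJ\}$ cells, distribute the channels evenly, and apply Lemma 3(ii). □

## A.5 Saturation at logarithmic rank

*Proof of Proposition 6.* Two independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have inner product above $1/2$ with probability at most $e^{-r/8}\le m^{-2}$. A union bound gives unit vectors $w_1,\dots,w_m$ whose pairwise inner products are at most $1/2$.

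Set $u_s=Bw_s$ for $s\le m$, and set $\beta_i=\log8-B$. Then $e^{z_{ii}}=8$ and $\sum_{s<i}e^{z_{is}}\le8me^{-B/2}\le1/8$. Thus $K_{ii}\ge\frac89e^{-1/8}>2^{-1/2}$. Apply Lemma 3(ii) with $N=m$. □

## A.6 Joint perturbations

*Proof of Proposition 7.* Put $H_{is}=\lambda_i\Delta_{is}$, and let $h_i^{(s)}\in[-V,V]$ be the state just before token $s$ is written. Differentiating the recurrence gives

$$\frac{\partial h_i}{\partial\log H_{is}}=H_{is}e^{-H_{is}}\Big(\prod_{j<s}a_{ij}\Big)\big(v_{is}-h_i^{(s)}\big).$$

Since $He^{-H}\le1-e^{-H}$, this derivative has magnitude at most $2VK_{is}$.

First move $u$ linearly to $\widehat u$, and then move $P$ linearly to $\widehat P$. Every intermediate layer has $r$ features and obeys the gate bounds, so Equation (8) applies along both segments. Since $\log H_{is}$ is 1-Lipschitz in $z_{is}$, Lemma 3(i) gives

$$\|\dot h\|\le2V\sqrt{\Lambda_C/\lambda_0}\,\max_s\|\dot z_s\|.$$

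The two segments together contribute at most $2V\sqrt{\Lambda_C/\lambda_0}\,\varepsilon_z$.

Next move $q$ linearly to $\widehat q$. Kernel rows sum to at most one, so $|\dot h_i|\le2V|\dot q_i|$, and this segment contributes at most $2V\|\widehat q-q\|$. Finally, replace $v$ by $\widehat v$. By Lemma 3(i), this contributes at most $\sqrt{\Lambda_C/\lambda_0}\,\varepsilon_v$. The triangle inequality completes the proof. □
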